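# THE LIMITS OF DETECTION FOR TESTS OF FIT OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $P$ have a bounded density of bounded support in $R^k$, bounded away from zero on some cube. The minimax separation for testing $P$ from $n$ observations, measured uniformly over convex sets, has order $n^{-1/2}(\log n)^{3/4}$ when $k=3$ and $n^{-2/(k+1)}$ when $k\ge4$. The test based on the empirical distribution attains these orders. When $k\ge4$, a mass of the same order can be placed on the boundary of a convex set, destroying uniform convergence, without any test being able to detect it.

**1. Introduction.** When a convex region is selected after inspecting a sample, its probability may be bounded by means of a confidence band valid for all convex sets at once. The obvious band is centred at the empirical distribution $P_n$. Its width is governed by $\Delta(P_n,P)$, where
$$\Delta(Q,P)=\sup_{C\text{ convex}}|Q(C)-P(C)|.$$
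One may hope for a much narrower band when the data look as if they came from a simple distribution such as the uniform. This would require a test of that distribution which detects departures much smaller than $\Delta(P_n,P)$.

Eddy and Hartigan (1977) determined the distributions for which $\Delta(P_n,P)\to0$. Once $P$ is decomposed along flats, the only obstruction is mass on the relative boundary of a convex set. For bounded densities of bounded support the rate is $n^{-1/2}$ in the plane (Bolthausen, 1978). For $k\ge4$ it is $n^{-2/(k+1)}$; see Schmidt (1975), Stute (1977), Dudley (1982) and Han (2021). For $k=3$ these papers give $n^{-1/2}$ up to logarithmic factors.

Such rates do not settle the question, because testing a specified distribution is often much easier than estimating an unknown one. If $P$ is uniform on $N$ points of a circle and the alternatives are carried by the same points, then $\Delta$ is the total variation distance. Estimation needs about $N$ observations, and testing only about $N^{1/2}$ (Paninski, 2008). Similar gaps occur for smooth functions in $L^2$ (Ingster and Suslina, 2003). Testing in the distance defined by a general class of functions is studied by Bun, Desai and Ferreira Pinto (2026). For convex sets the usual lower bound argument, which attaches random signs to disjoint caps of a fixed ball, yields only the order $n^{-4/(k+3)}$, besides the parametric order $n^{-1/2}$.

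It is shown here that for densities there is no gap. Put
$$\rho_n=n^{-1/2}(\log n)^{3/4}\quad(k=3),\qquad \rho_n=n^{-2/(k+1)}\quad(k\ge4).$$
If $P$ has a density bounded away from zero on some cube, no test is asymptotically better than guessing, in the worst case, against the alternatives at distance at least $c\rho_n$. This holds even if their densities must lie between one half and three halves of the density of $P$. If $P$ has a bounded density of bounded support, the statistic $\Delta(P_n,P)$ detects every alternative at distance at least $K\rho_n$. Thus even a sample from the uniform distribution on a cube cannot justify a band of width $o(\rho_n)$.

For $k\ge4$ the undetectable alternatives may instead be chosen to violate the condition of Eddy and Hartigan, by giving mass $c\rho_n$ to a convex boundary. Detection of mass on an unknown curve is treated by Arias-Castro, Donoho and Huo (2006). Arias-Castro, Efros and Levi (2010) give tests which find mass of order $n^{-2/(k+1)}$ on a hypersurface with bounded second derivatives. In their model the remaining mass is exactly uniform. Here it is rearranged near the surface, so the present lower bound is not a statement about that model.

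The alternatives are concentrated near a random surface. For $k\ge4$, perturbations along two independent surfaces are nearly orthogonal except where the surfaces almost agree in both height and slope, and such contacts are rare. For $k=3$, about $\log n$ scales must be used together, and the correlation is controlled by a local time.

**2. Random surfaces.** Put $d=k-1$ and write points of $R^k$ as $(x,y)$ with $x\in R^d$. The maximum norm is $|x|$ and the euclidean norm is $\|x\|$. Let
$$I=[0,1]^d,\qquad D=[-\tfrac12,\tfrac12]^d,\qquad D_0=[-\tfrac14,\tfrac14]^d.$$
The letters $c,K$ denote positive constants which may change from line to line; in this section they depend only on $k$. A prime marks an independent copy of a random object.

Fix a smooth function $\varphi$ equal to 1 on $[-1,1]^d$ and to 0 outside $(-2,2)^d$. Let $H_0,H_1,\dots$ be independent copies of
$$H(x)=\sum_{v\in Z^d}\varphi(x-v)\{\xi_v+\zeta_v\cdot(x-v)\}.$$
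All coordinates of the *blocks* $(\xi_v,\zeta_v)\in R^{1+d}$ are independent. They are uniform on $[-1,1]$ when $k\ge4$, and standard normal when $k=3$. The *block of $x$ at level $j$* is the block of $H_j$ whose index $v$ is nearest to $2^jx$. For this $v$,
$$\varphi(2^jz-v)=1\ \text{ if }|z-x|\le2^{-j-1},\qquad \varphi(2^jz-v)=0\ \text{ if }|z-x|\ge3\cdot2^{-j}.\tag{1}$$

Suppose first that $k\ge4$. For $r=2^{-m}$ set
$$h(x)=\sum_{j=0}^m2^{-(m-j)/k}\,4^{-j}H_j(2^jx).\tag{2}$$
This function and its first two derivatives are bounded uniformly in $m$. Divide $I$ into $r^{-d}$ cells of side $r$, and for each cell centre $x$ put
$$f_x(u)=r^{-2}(h-h')(x+ru),\qquad u\in D.$$
The second derivatives of $f_x$ are bounded by a constant $K_0$. Let $\mathscr F$ be the class of all $C^2$ functions on $D$ whose second derivatives obey this bound.

LEMMA 1. *There is $\kappa>0$ with the following property. If $\Psi$ is measurable and, for all $f\in\mathscr F$,*
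$$0\le\Psi(f)\le\kappa,\qquad \int_{R^d}\int_R\Psi(f+b+M\cdot u)\,db\,dM\le\kappa,\tag{3}$$
*then $E\prod_x\{1+\Psi(f_x)\}\le1+r$, the product being over all centres.*

PROOF. By (1), the block of a centre $x$ at a level $j\le m$ contributes to $f_x$ the affine function $b+M\cdot u$, where
$$b=2^{(2-1/k)(m-j)}\{\xi+\zeta\cdot(2^jx-v)\},\qquad M=2^{(1-1/k)(m-j)}\zeta.$$
The map $(\xi,\zeta)\mapsto(b,M)$ has Jacobian $2^{k(m-j)}$. Hence the conditional expectation of $\Psi(f_x)$, given all other blocks, is at most $\kappa2^{-k(m-j)}$.

Let $x_1,\dots,x_s$ be distinct centres, and put $t_i=r^{-1}\min_{l<i}|x_i-x_l|$ for $i\ge2$. If $t_i\ge4$, choose $j$ with $t_i/8<2^{m-j}\le t_i/4$. By (1), the block of $x_i$ at this level does not affect $f_{x_l}$ for any $l<i$. If $t_i<4$, use the bound $\Psi\le\kappa$. Removing the factors in the order $s,s-1,\dots,1$, with level 0 for $x_1$, gives
$$E\prod_{i=1}^s\Psi(f_{x_i})\le\kappa^sr^k\prod_{i=2}^s(8/t_i)^k.$$

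The last product runs over the edges of the tree which joins each centre to its nearest predecessor. Bound it by the sum of the corresponding products over all spanning trees. Since $k>d$, the sum $A=\sum_{v\in Z^d\setminus\{0\}}(8/|v|)^k$ is finite. There are $s^{s-2}$ trees on $s$ labelled vertices. For each of them, summation over the positions of the vertices gives at most $r^{-d}A^{s-1}$. Every set of $s$ centres has $s!$ labellings, so
$$E\prod_x\{1+\Psi(f_x)\}\le1+r\sum_{s\ge1}\frac{s^{s-2}}{s!}\kappa^sA^{s-1}\le1+r\sum_{s\ge1}(e\kappa A)^s.$$
Take $\kappa=1/(2eA)$. ∎

The perturbation within one cell is defined next. Let $\chi$ be smooth, equal to 1 on $D_0$, and supported in the interior of $D$. Using new copies of the fields, put
$$Y(u)=\chi(u)\sum_{j\ge0}2^{-5j/2}H_j(2^ju).$$
Then $Y$ is $C^2$, and it and its first two derivatives are bounded by a constant.

For distinct $u_1,\dots,u_s\in D_0$, put $t_1=1$ and $t_i=\min_{l<i}|u_i-u_l|$. For any probability densities $q_1,\dots,q_s$ on the line,
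$$E\prod_{i=1}^sq_i(Y(u_i))\le K^s\prod_{i=1}^st_i^{-5/2}.\tag{4}$$
Indeed, choose $j$ with $t_s/6<2^{-j}\le t_s/3$. The coordinate $\xi$ of the block of $u_s$ at level $j$ enters $Y(u_s)$ with coefficient $2^{-5j/2}$ and does not enter the earlier values. Integrate it out and repeat. In particular, $Y(u)$ has a density bounded by $K$ for every $u\in D_0$.

Fix a bounded function $\omega$ supported in $[-1,1]$, with integral 1 and with vanishing moments of orders $1,\dots,d$. For $0<\sigma\le1$, let $q$ be the uniform density on $[-\sigma,\sigma]$ and let $w=q-q*\omega$. Its Fourier transform satisfies $|\hat w(\tau)|\le K\min(1,|\tau|^d)$. Define
$$\gamma(u,t)=1_{D_0}(u)\{w(t-Y(u))-Ew(t-Y(u))\}.$$
Then $E\gamma=0$ and $\int\gamma\,dt=0$. By (4) there is $K_1\ge1$, independent of $\sigma$, such that $\gamma$ vanishes for $|t|>K_1$ and
$$\gamma(u,t)=1_{D_0}(u)\{q(t-Y(u))+\beta(u,t)\},\qquad|\beta|\le K_1.\tag{5}$$
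The correlation of two independent perturbations, displaced by $f$, is
$$R(f)=\iint\gamma(u,t)\,\gamma'(u,t+f(u))\,dt\,du.$$

LEMMA 2. *There is $\eta_0>0$ such that $\Psi(f)=Ee^{\eta R(f)}-1$ satisfies (3) whenever $0<\eta\le\eta_0$ and $0<\sigma\le1$.*

PROOF. All constants below are independent of $\sigma$. Since $ER(f)=0$,
$$0\le\Psi(f)\le\eta^2E\{R(f)^2e^{\eta|R(f)|}\}.\tag{6}$$
By (5), $|R(f)|\le K+L(f)$, where
$$L(f)=\int_{D_0}(q*q)\{f(u)+Y(u)-Y'(u)\}\,du.$$
Condition on $Y'$ and apply (4). For $i\ge2$ we have $t_i^{-5/2}\le\sum_{l<i}|u_i-u_l|^{-5/2}$, which is integrable because $d\ge3$. It follows that $EL(f)^s\le K^ss!$ for all $s$. So $|R(f)|$ has an exponential moment bounded uniformly in $f$, and (6) gives $\Psi(f)\le K\eta^2$ for small $\eta$.

Taking Fourier transforms in $t$,
$$R(f+b+M\cdot u)=\frac1{2\pi}\int e^{i\tau b}\int_{D_0}e^{i\tau M\cdot u}\,e^{i\tau f(u)}\,\overline{\hat\gamma(u,\tau)}\,\hat\gamma'(u,\tau)\,du\,d\tau.$$
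Here $|\hat\gamma|,|\hat\gamma'|\le2|\hat w|$. Plancherel's theorem, first in $b$ and then in $M$, gives
$$\iint R(f+b+M\cdot u)^2\,db\,dM\le K\int|\hat w(\tau)|^4|\tau|^{-d}\,d\tau\le K.\tag{7}$$

In estimating the integral in (3) we may translate $(b,M)$, and so assume that $f$ and its gradient vanish at 0. Then $f+Y-Y'$ and its gradient are bounded by a constant. If $|M|$ is large, some partial derivative of $f+b+M\cdot u+Y-Y'$ has constant sign and modulus at least 1. Integration in that coordinate shows that $L(f+b+M\cdot u)\le1$. If $|M|$ is bounded and $|b|$ is large, the same quantity is zero.

Thus $|R|\le K$ outside a fixed bounded set of $(b,M)$. Use (6) and (7) outside this set, and $\Psi\le K\eta^2$ inside it. The integral in (3) is at most $K\eta^2$, and the lemma follows. ∎

Now suppose that $k=3$. In place of (2), use the Gaussian field
$$h=\sum_{j\ge0}h_j,\qquad h_j(x)=4^{-j}H_j(2^jx),\tag{8}$$
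on the unit square $I$. Let $\Gamma(x_1,\dots,x_s)$ be the covariance matrix of $h(x_1),\dots,h(x_s)$.

LEMMA 3. *For every $s\ge1$,* $\displaystyle\int_{I^s}(\det\Gamma)^{-1/2}\,dx_1\cdots dx_s\le K^ss!$.

PROOF. Let $t_i\le\bar t_i$ be the two smallest distances $|x_i-x_l|$ with $l<i$, a missing distance being taken as 1. We first show that
$$\operatorname{Var}\{h(x_i)\mid h(x_l),\,l<i\}\ge c(t_i\bar t_i)^2.\tag{9}$$
This is clear for $i=1$. Otherwise let $p$ be the nearest predecessor of $x_i$, and let $\zeta$ be a signed coordinate vector with $\zeta\cdot(x_i-p)=t_i$. Choose $j$ with $\bar t_i/6<2^{-j}\le\bar t_i/3$, and let $v$ index the block of $x_i$ at level $j$. The function
$$z\mapsto4^{-j}\varphi(2^jz-v)\,2^j\zeta\cdot(z-p)$$
vanishes at every predecessor and is at least $t_i\bar t_i/6$ at $x_i$. It is obtained from (8) by giving one block a value of bounded norm and setting the others to zero. The variance of any combination $h(x_i)-\sum_{l<i}a_lh(x_l)$ is the sum of the squares of the coefficients of the normal variables in it. The Cauchy–Schwarz inequality therefore gives (9).

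It remains to bound the integral of $\prod(t_i\bar t_i)^{-1}$. Translate all the points by one random vector uniform on $[0,1)^2$. Define the dyadic distance between two translated points to be the side of the smallest dyadic subsquare of $[0,2)^2$ containing both. If their original distance is $t$, their dyadic distance $T$ exceeds any $b>0$ with probability at most $4t/b$. Thus $E\log T\le\log t+K$.

Define $T_i,\bar T_i$ from dyadic distances, a missing distance being taken as 2. Their product is at most the product of the dyadic distances to the two originally nearest predecessors. Hence $E\log(T_i\bar T_i)\le\log(t_i\bar t_i)+K$, and Jensen's inequality gives
$$\prod(t_i\bar t_i)^{-1}\le K^sE\prod(T_i\bar T_i)^{-1}.$$
After rescaling, it suffices to bound $J_s=\int_{I^s}\prod(T_i\bar T_i)^{-1}$, with dyadic distances in the unit square and missing distances equal to 1.

If the dyadic square $B$ contains $n_B$ of the points, then
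$$\prod_i(T_i\bar T_i)^{-1}=\prod_B2^{(n_B-1)_++(n_B-2)_+},$$
where $B$ runs over the dyadic squares of side at most $\frac12$. Let $J_{s,N}$ be the integral obtained by keeping only squares of side at least $2^{-N}$, and let $A_N=\sum_{s\ge0}4^{-s}J_{s,N}/s!$. Then $J_{0,N}=J_{1,N}=1$ and $A_0=e^{1/4}$.

Distribute the points among the four quarters of $I$. A quarter containing $l$ points contributes the factor $4^{-l}2^{(l-1)_++(l-2)_+}J_{l,N}$, which equals $J_{l,N}/8$ for $l\ge2$. Therefore
$$A_{N+1}=\{1+\tfrac1{16}+\tfrac18(A_N-\tfrac54)\}^4.$$
Since $(35/32)^4<\frac32$, induction gives $A_N\le\frac32$ for all $N$. By monotone convergence, $J_s\le\frac32\,4^ss!$. ∎

LEMMA 4. *There is $K_2$ such that, for each $m\ge1$, the field (8) has the following two properties with probability at least $\frac12$. First, $\sup_I|h|\le K_2$. Second, for every $x$ in a subset of $I$ of area at least $\frac12$, there is an affine function $\ell_x$ with*
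$$|h(z)-\ell_x(z)|\le K_2m^{1/2}(\|z-x\|^2+4^{-m}),\qquad z\in I.$$

PROOF. At most $K4^j$ normal variables affect $h_j$ on $I$. By a union bound, with probability at least $\frac34$ the derivatives of $h_j$ of order $l=0,1,2,3$ are bounded on $I$ by $K(j+1)^{1/2}2^{(l-2)j}$, simultaneously for all $j$. This gives the first property.

For fixed $x$, the matrices $\nabla^2h_j(x)$ are independent and centred, and their entries have bounded variances. By Kolmogorov's inequality,
$$\max_{i\le m}\Big|\sum_{j\le i}\nabla^2h_j(x)\Big|\le Km^{1/2}\tag{10}$$
with probability at least $\frac78$. So, with probability at least $\frac34$, (10) holds on a set of area at least $\frac12$.

Suppose both events occur. For $x$ in this set, let $\ell_x$ be the first order Taylor polynomial of $\sum_{j\le m}h_j$ at $x$. Given $z$, put $t=\max(|z-x|,2^{-m})$ and choose $i\le m$ with $2^{-i-1}<t\le2^{-i}$. By (10) and the bound on third derivatives, the levels $j\le i$ contribute at most $Km^{1/2}(t^2+2^it^3)$ to $|h(z)-\ell_x(z)|$. The levels $i<j\le m$ contribute at most $Km^{1/2}\sum_{j>i}(4^{-j}+2^{-j}t)$. The remaining levels contribute at most $Km^{1/2}4^{-m}$. Each contribution is at most $Km^{1/2}t^2$. ∎

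**3. Tests of fit over convex sets.** Convex sets are taken to be Borel, and constants may now depend on $P$. The law of a sample of size $n$ from $Q$ is $Q^n$. The total variation distance $\operatorname{TV}$ is the supremum of the differences between probabilities of events.

A sequence of tests $\psi_n$ *detects* the families of alternatives $\mathscr Q_n$ if
$$\int\psi_n\,dP^n+\sup_{Q\in\mathscr Q_n}\int(1-\psi_n)\,dQ^n\to0.$$
The families are *undetectable* if this sum has lower limit at least 1 for every sequence of tests. They are certainly undetectable if there are random members $Q$ of $\mathscr Q_n$ with $\operatorname{TV}(EQ^n,P^n)\to0$.

LEMMA 5. *Let $P=\alpha U+(1-\alpha)P_0$ be a mixture with $\alpha>0$. Let $V$ be a random distribution, and put $Q=P+\alpha(V-U)$. Then $\Delta(Q,P)=\alpha\Delta(V,U)$ and $\operatorname{TV}(EQ^n,P^n)\le\operatorname{TV}(EV^n,U^n)$. If $dV/dU=1+g$ is bounded, then*
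$$4\operatorname{TV}(EV^n,U^n)^2\le E\exp\Big(n\int gg'\,dU\Big)-1.\tag{11}$$
*If $|g|\le\frac12$, then $\frac12\le dQ/dP\le\frac32$.*

PROOF. The first and last assertions are immediate. Replace each observation, independently with probability $1-\alpha$, by an observation from $P_0$. This sends $U^n$ to $P^n$ and $EV^n$ to $EQ^n$, and cannot increase total variation. The density of $EV^n$ with respect to $U^n$ has second moment $E(1+\int gg'\,dU)^n$. Since $0\le1+\int gg'\,dU\le\exp\int gg'\,dU$, the Cauchy–Schwarz inequality gives (11). ∎

The next lemma is needed only to show that the lower bounds are attained.

LEMMA 6. *If $k\ge3$ and $P$ has a bounded density of bounded support, then $E\Delta(P_n,P)\le K\rho_n$ for $n\ge2$.*

(The supremum is measurable: convex hulls of subsamples suffice for $P_n-P$, and rational polytopes suffice for $P-P_n$.)

PROOF. Assume that $P$ is carried by the unit ball. Bronshtein (1976) showed that the nonempty convex subsets of this ball have a $\delta$-net in Hausdorff distance with at most $\exp(K\delta^{-d/2})$ compact convex members. Take the outer parallel body of each member at distance $\delta$, and its inner parallel body at distance $2\delta$. Every convex subset of the ball lies between the bodies of one such pair, and their probabilities differ by at most $K\delta$. Let $\mathscr T$ be the family of nonempty bodies obtained for $\delta=n^{-2/(k+1)}$. It suffices to bound $E\max_{C\in\mathscr T}|P_n(C)-P(C)|$.

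Theorem 2.3 of Han (2021) gives the bound $Kn^{-1/(a+1)}$ for a countable class of sets which, for every $\epsilon$, is covered by $\exp(K\epsilon^{-a})$ brackets of probability $\epsilon$, where $a>1$. With $a=d/2$ this settles $k\ge4$.

Let $k=3$. The members of $\mathscr T$ lie in the ball of radius 2; let $\Sigma$ be the sphere of radius 4. Write $p_C(z)$ for the point of $C$ nearest to $z$, and $d_C(z)$ for its distance from $z$. Both $p_C$ and $\nabla d_C=(z-p_C)/d_C$ are Lipschitz near $\Sigma$, uniformly in $C$. So $d_C$ and its spherical Laplacian are bounded in $L^2(\Sigma)$. The coefficients $b_i$ of $d_C$ in the spherical harmonics, listed by increasing degree, therefore satisfy $\sum i^2b_i^2\le K$.

If $B,C\in\mathscr T$ and $x\in B\setminus C$, extend the ray from $p_C(x)$ through $x$ until it meets $\Sigma$ at $z$. Then $p_C(z)=p_C(x)$ and
$$d_C(z)=d_C(x)+\|z-x\|\ge d_C(x)+d_B(z).$$
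So $B\setminus C$ lies in the image of $\{(z,t):z\in\Sigma,\ 0\le t\le d_C(z)-d_B(z)\}$ under the uniformly Lipschitz map $(z,t)\mapsto p_C(z)+t\nabla d_C(z)$. Interchanging $B$ and $C$ as well, we obtain
$$P(B\triangle C)\le K\int_\Sigma|d_B-d_C|\le K\|d_B-d_C\|_{L^2(\Sigma)}.\tag{12}$$

The ellipsoid theorem (Talagrand, 2014, Section 4.1, for the functional $\gamma_{1,2}$) supplies nested partitions of $\{\sum i^2b_i^2\le1\}$ with the following properties. The partition of index 0 is trivial, and that of index $l$ has at most $2^{2^l}$ pieces. The diameters $\delta_l$ of the pieces containing any given point satisfy $\sum_l(2^l\delta_l)^2\le K$.

Apply these partitions, rescaled, to $\mathscr T$. Choose $m\ge1$ with $\#\mathscr T\le2^{2^m}$ and $2^m\le Kn^{1/2}$. For $l<m$, let $C_l\in\mathscr T$ be a fixed representative of the piece containing $C$, and let $C_m=C$. By (12), $P(C_l\triangle C_{l-1})\le K\delta_{l-1}$. There are at most $2^{2^l}$ such pairs at stage $l$. For $u\ge2$, Bernstein's inequality shows that, except with probability $Ke^{-u}$, all pairs satisfy
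$$|(P_n-P)(C_l)-(P_n-P)(C_{l-1})|\le Ku\{(2^l\delta_{l-1}/n)^{1/2}+2^l/n\}.$$
By Hölder's inequality, the sum over $1\le l\le m$ is at most $Kun^{-1/2}m^{3/4}$. The single set $C_0$ contributes at most $n^{-1/2}$ in expectation. Integration over $u$ completes the proof. ∎

THEOREM 1. *Let $P$ have a density in $R^k$, $k\ge3$.*

(i) *If the density is bounded away from zero on some cube, there is $c>0$ such that the families*
$$\mathscr Q_n=\{Q\ll P:\ \tfrac12\le dQ/dP\le\tfrac32,\ \ \Delta(Q,P)\ge c\rho_n\}$$
*are undetectable.*

(ii) *If the density is bounded and has bounded support, there is $K$ such that the tests which reject when $\Delta(P_n,P)>K\rho_n$ detect the families of all distributions $Q$ with $\Delta(Q,P)\ge2K\rho_n$.*

PROOF. For (ii), choose $K$ so that $E\Delta(P_n,P)\le K\rho_n/2$. Changing one observation changes the statistic by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. Since $n\rho_n^2\to\infty$, the level tends to zero. For an alternative $Q$, fix a convex $C$ with $|Q(C)-P(C)|>3K\rho_n/2$. Chebyshev's inequality for $P_n(C)$ shows that the power tends to 1, uniformly in $Q$.

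For (i), Lemma 5 and an affine change of coordinates allow us to replace $P$ by the uniform distribution $U$ on $I\times[-\Lambda,\Lambda]$, for any fixed $\Lambda$.

*The case $k\ge4$.* Choose $r=2^{-m}$ with $2^{-k-1}<nr^{k+1}\le1$, so that $r^2$ has order $\rho_n$. Take $h$ from (2), and independently take a copy $(Y_x,\gamma_x)$ of $(Y,\gamma)$ for each centre $x$. For $z\in I$ and $u\in D$ define
$$F(z)=K_3\|z\|^2+h(z),\qquad S(x+ru)=F(x+ru)+r^2Y_x(u).$$
For a large constant $K_3$, the function $S$ is $C^2$ and strictly convex in every realization. Let $\Lambda$ be a constant exceeding $\sup|F|+K_1$ in every realization, and define $g$ by
$$g\big(x+ru,\ F(x+ru)+r^2t\big)=\lambda\gamma_x(u,t).$$
Here $\lambda>0$ is a constant with $\lambda^2\le\eta_0$ and $\lambda\le1/(6K_1)$. Then $\int g\,dU=0$, and $g\ge-\frac12$ by (5). So $1+g$ is the density of a distribution $V$ with respect to $U$.

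For two independent copies,
$$n\int gg'\,dU=\eta\sum_xR_x(f_x),\qquad\eta=\frac{n\lambda^2r^{k+1}}{2\Lambda}\le\eta_0.$$
The $R_x$ are independent copies of $R$, independent of $h$ and $h'$. Condition on $h,h'$ and apply Lemmas 2 and 1. The expectation in (11) is at most $1+r$, and so
$$\operatorname{TV}(EV^n,U^n)\le\tfrac12r^{1/2}\qquad\text{for every }0<\sigma\le1.\tag{13}$$

Now take $\sigma=1/(4K_1)$. Then $|g|\le3\lambda K_1\le\frac12$. By (5), the shell $\{x\in I,\ |y-S(x)|\le\sigma r^2\}$ has $(V-U)$-measure at least
$$\frac{\lambda r^2}{2\Lambda}\,2^{-d}(1-2\sigma K_1)=cr^2.$$
The shell is the difference of two nested convex sets. Hence $\Delta(V,U)\ge c\rho_n$ in every realization, and (13) proves this case.

*The case $k=3$.* Take $h$ from (8), and put
$$\Lambda=4,\qquad m=\lceil\log_2n\rceil,\qquad a=\frac1{K_2m^{1/2}},\qquad\epsilon=\Big(\frac{\lambda a}{n}\Big)^{1/2},$$
where $\lambda$ is a small constant to be chosen. Assume that $n$ is large. Now let $w(t)=\epsilon/t$ for $2\epsilon\le|t|\le n^{-1/4}$, and $w(t)=0$ otherwise. Set
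$$G(x)=\|x\|^2+ah(x),\qquad g(x,y)=w(y-G(x)),\qquad x\in I.$$
Then $|g|\le\frac12$ and $\int g\,dy=0$. On the event $\Omega$ of Lemma 4, $g$ is supported in $I\times[-4,4]$. Let $V$ have density $1+g$ with respect to $U$, with $h$ conditioned on $\Omega$.

Let $\Phi$ be the supremum of the affine functions lying below $G$ on $I$. For each point $x$ provided by Lemma 4, the function
$$z\mapsto\|z\|^2-\|z-x\|^2+a\ell_x(z)-4^{-m}$$
is affine, lies below $G$, and is at least $G(x)-2\cdot4^{-m}$ at $x$. So $0\le G-\Phi\le2\epsilon$ on a set of area at least $\frac12$.

The integral $\int_t^\infty w$ is nonnegative for every $t$. For $|t|\le2\epsilon$ it equals $\epsilon\log(n^{-1/4}/2\epsilon)$, which is at least $\frac14\epsilon\log n$. The convex set $C=\{x\in I,\ y\ge\Phi(x)\}$ therefore satisfies
$$V(C)-U(C)\ge\tfrac1{64}\epsilon\log n\ge cn^{-1/2}(\log n)^{3/4}.$$

It remains to estimate (11). For unconditioned $h,h'$ put
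$$X=\frac n8\int_I\int_Rgg'\,dy\,dx=\int_I\int_RW_n(\tau)e^{i\tau(h-h')(x)}\,d\tau\,dx,\qquad W_n(\tau)=\frac{n|\hat w(\tau/a)|^2}{16\pi a}.$$
Since
$$|\hat w(\tau)|=2\epsilon\,\Big|\int_{2\epsilon}^{n^{-1/4}}\frac{\sin\tau t}{t}\,dt\Big|\le\min(4\epsilon,\ 2\epsilon|\tau|n^{-1/4}),$$
we have $0\le W_n\le\lambda$ and $W_n\to0$ pointwise. For each $n$, the function $W_n$ is integrable and $X$ is bounded. Its moments are
$$EX^s=\int_{I^s}\int_{R^s}\prod_{i=1}^sW_n(\tau_i)\,\exp(-\tau^{\mathsf T}\Gamma\tau)\,d\tau\,dx_1\cdots dx_s.$$

By Lemma 3, $0\le EX^s\le(K\lambda)^ss!$. By dominated convergence, $EX^s\to0$ for each $s\ge1$. Choose $\lambda$ so that $K\lambda\le\frac14$. Summing the exponential series gives $Ee^X\to1$ and $Ee^{2X}\to1$, and therefore $E(e^X-1)^2\to0$. Since $\Omega$ has probability at least $\frac12$, the right side of (11) for the conditioned fields is at most $4E|e^X-1|$, which tends to zero. ∎

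Lemma 5 does not require $U$ to have full dimension. Thus part (i) also holds, with the rate for dimension $p$, for any distribution having a mixture component uniform on a cube in a $p$-dimensional flat, $p\ge3$.

THEOREM 2. *Let $P$ have a density in $R^k$, $k\ge4$.*

(i) *If the density is bounded away from zero on some cube, there are $c>0$ and undetectable families $\mathscr Q_n$ with the following properties. Every $Q\in\mathscr Q_n$ gives mass at least $c\rho_n$ to the boundary of a convex set, and its empirical distributions $Q_N$ satisfy $\liminf_{N\to\infty}\Delta(Q_N,Q)\ge c\rho_n/2$ with probability 1.*

(ii) *If the density is bounded and has bounded support, the tests of Theorem 1(ii) detect the families of all $Q$ which give mass at least $4K\rho_n$ to the boundary of some convex set.*

PROOF. If $Q(\partial C)\ge4K\rho_n$, comparison of the closure and the interior of $C$ gives $\Delta(Q,P)\ge2K\rho_n$, because $P(\partial C)=0$. This proves (ii).

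For (i), fix $n$ and let $\sigma\to0$ in the construction leading to (13). In every realization, $V$ converges weakly to the distribution $V_0$ obtained by replacing $q$ with the unit mass at zero. Hence $EV^n\to EV_0^n$ weakly. Total variation is lower semicontinuous under weak convergence, so (13) holds for $V_0$. By Lemma 5, the distributions $Q=P+\alpha(V_0-U)$ form undetectable families.

By (5), $Q$ has no atoms and gives mass $\alpha\lambda r^22^{-d}/(2\Lambda)\ge c\rho_n$ to the graph of $S$. This graph lies in the boundary of the convex set $C=\{x\in I,\ y>S(x)\}$. Since $S$ is strictly convex, $C$ remains convex when the sample points on the graph are added to it. This leaves its $Q$-probability unchanged, and increases its $Q_N$-probability by the proportion of the sample on the graph. The strong law of large numbers completes the proof. ∎

No corresponding statement about boundary mass is claimed for $k\le3$.

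COROLLARY. *Let $P$ and $c$ be as in Theorem 1(i). Suppose that a confidence band covers $Q(C)$ simultaneously for all convex $C$ with probability at least $1-\theta$, whenever the sampled distribution $Q\ll P$ satisfies $\frac12\le dQ/dP\le\frac32$. Then, under $P$ itself, the supremum of the widths of its intervals is at least $c\rho_n$ with probability at least $1-2\theta-o(1)$.*

PROOF. Let $A$ be the event that the band covers $P$ and the supremum of its widths is less than $c\rho_n$. On $A$ the band covers no $Q\in\mathscr Q_n$, so $Q^n(A)\le\theta$ for all such $Q$. Apply Theorem 1(i) to the test which accepts on $A$. It gives $P^n(A)\le\theta+o(1)$. The band fails to cover $P$ with probability at most $\theta$, and the assertion follows. ∎

**4. Acknowledgment.** Several of the devices above are borrowed. Inequality (11) is the second moment method of Ingster. The use of a prior whose independent copies seldom meet follows the treatment of paths by Arias-Castro, Candès, Helgason and Zeitouni (2008). Bounds (4) and (9) are forms of the local nondeterminism of Berman (1973), and (7) is the calculation behind the ridgelet identity of Candès (1999). Summation over spanning trees and random translation of a dyadic grid are standard. The balance of scales which produces the exponent $\frac34$ goes back to Leighton and Shor (1989), and its treatment by ellipsoids to Talagrand. The passage from tests to confidence bands is the usual one; see Hoffmann and Nickl (2011).
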